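# Stratified Counterpossible Logic with Non-classical Strata: Completeness and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wen proved that their stratified counterpossible logics **SCP** and **SCP1** are complete, have the finite model property, and are decidable. We show that both are EXPTIME-complete, and we extend their results to a general family of systems. A system in the family has any finite number $k\ge2$ of classical strata. Its anti-logical worlds are governed by any finite chain of finitary subclassical logics whose weakest member admits the trivial world. Selection may be constrained as in **SCP** or **SCP1**, or induced by a Lewis or Stalnaker ordering. Every such system has a strongly complete axiomatization and an optimal $2^{O(n)}$ bound on model size. It is EXPTIME-complete whenever the sequents of the logics in the chain are decidable in exponential time. If those logics are closed under substitution, and their worlds are prime or closed under intersection, the system is decidable exactly when they all are.

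## 1 Introduction

A theory of counterpossibles should explain both what fails and what survives under an impossible supposition.

1. If the Liar sentence were both true and untrue, it would be true.
2. If the Liar sentence were both true and untrue, snow would be black.

The semantics of Stalnaker [17] and Lewis [11] makes both sentences true. Nolan's impossible worlds [12] allow the second to be false, and his Strangeness of Impossibility Condition protects classical reasoning from possible antecedents. But if impossible worlds obey no logic, the first sentence is no more a logical truth than the second.

Formal non-vacuist systems have been developed by Berto, French, Priest and Ripley [1] and by French, Girard and Ripley [5]. Weiss [20] studied sphere models with impossible worlds. Bjerring [2] considered impossible worlds closed under non-classical logics, and Kocurek [8] axiomatized languages in which the underlying logic can be shifted. For conditional logics over possible worlds alone, Friedman and Halpern [6] determined the complexity of satisfiability. They found it EXPTIME-complete when all worlds agree on what is possible.

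The closest work is that of Huang and Wen [7]. Their systems **SCP** and **SCP1** have two classical strata, metaphysical and logical, surrounded by unconstrained anti-logical worlds. They prove soundness, completeness, the finite model property and decidability. Their filtrations have exponential size, but they give no complexity bounds. They also leave open the classification of anti-logical worlds by non-classical logics.

This paper addresses both matters. A *stratification* $\mathfrak S$ specifies $k\ge 2$ classical strata and a finite chain of finitary subclassical logics, the weakest of which admits the world verifying everything (Definition 3.2). It determines four systems $\mathbf{SCP}_e(\mathfrak S)$. For $e=0,1$ they generalize **SCP** and **SCP1**. For $e=2,3$ they add the similarity orderings of Lewis and Stalnaker.

**Main Theorem.** *Fix a stratification $\mathfrak S$ and $e\in\{0,1,2,3\}$. Write $\rhd_j$ for the sequent relations of the logics in $\mathfrak S$.*

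1. *$\mathbf{SCP}_e(\mathfrak S)$ is sound and strongly complete.*
2. *A satisfiable formula of length $n$ has a model with $2^{O(n)}$ worlds. Some formulas require $2^{\Omega(n)}$ worlds.*
3. *Validity is EXPTIME-hard. It is decidable in time $2^{O(n)}$ using queries of polynomial length to the $\rhd_j$. Hence it is EXPTIME-complete if every $\rhd_j$ is in EXPTIME. In particular, **SCP** and **SCP1** are EXPTIME-complete.*
4. *Suppose the logics are standard, that is, closed under substitution, with worlds that are prime or closed under intersection. Then validity is decidable iff every $\rhd_j$ is decidable, and it is in EXPTIME iff every $\rhd_j$ is in EXPTIME.*

Sections 3 and 4 prove completeness and the upper bounds, and Section 5 proves the lower bounds. The axiom schemes have side conditions referring to the $\rhd_j$, and there are infinitely many schemes.

Several methods come from earlier work. We use Pratt's elimination of types [14], and extract completeness from a finite construction as Kozen and Parikh [9] do. The description of a logic by sequents and valuations is Scott's [16]. Our ordering axioms are related to the rules of Lellmann and Pattinson [10] for Lewis's logics, and we build orderings rank by rank as in Pearl's System Z [13]. The hardness proof follows the pattern of Fischer and Ladner [4].

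## 2 Philosophical Motivation

Huang and Wen observe that a supposition can violate metaphysics without violating classical logic. The same observation applies one step further out. A supposition can violate classical logic while respecting the paraconsistent logic LP, or violate LP while respecting first-degree entailment (FDE). This suggests three regions.

**Classical strata.** These are nested domains of classical worlds, such as the physically, metaphysically and logically possible ones.

**Non-classical strata.** These are larger domains, governed by successively weaker logics. Each has its own necessity and possibility operators. Both operators are primitive, because negation at these worlds need not be classical.

**The outer region.** This contains all the remaining worlds. It has no modal operators, and its logic may impose no constraint at all.

The guiding principle is that a supposition should give up no more logic than it must. If the contradiction in sentence 1 holds somewhere in the LP stratum, the conditional is evaluated there. Conjunction elimination then secures sentence 1, while sentence 2 can still fail.

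## 3 Counterpossible Logic over a Stratification ($\mathbf{SCP}_0$ and $\mathbf{SCP}_1$)

### 3.1 Semantics

**Definition 3.1 (Formal Language).** Fix $2\le k\le m$ and a countably infinite set of atoms. The language $\mathscr L$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid(\varphi>\varphi)\mid\Box_j\varphi\ \ (1\le j\le m)\mid\Diamond_j\varphi\ \ (k<j\le m).$$
For $j\le k$, $\Diamond_j\varphi$ abbreviates $\neg\Box_j\neg\varphi$. We let $\Diamond_{m+1}\varphi$ stand for a fixed tautology $\top$, and put $\bot=\neg\top$. The connectives $\wedge,\vee$ may be abbreviations or further primitives. Length counts each atom as one symbol.

A *sequent* $\Gamma\Rightarrow\Delta$ is a pair of finite sets of formulas. A set $u$ of formulas *satisfies* it if $\Gamma\not\subseteq u$ or $\Delta\cap u\ne\varnothing$. A class $\mathcal V\subseteq\mathcal P(\mathscr L)$ is *finitary* if it is the class of all sets satisfying some collection of sequents. A subset of $\mathscr L$ is *Boolean* if membership in it respects the classical truth tables.

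**Definition 3.2 (Stratification).** A *stratification* is a tuple $\mathfrak S=(k,m,\mathcal V_{k+1},\dots,\mathcal V_{m+1})$ such that:

- $\mathcal V_{k+1}\subseteq\dots\subseteq\mathcal V_{m+1}$ are finitary classes;
- $\mathcal V_{k+1}$ contains every Boolean set;
- $\mathscr L\in\mathcal V_{m+1}$.

We write $\Gamma\rhd_j\Delta$ if every member of $\mathcal V_j$ satisfies $\Gamma\Rightarrow\Delta$.

For example, take any finite descending chain of finitary consequence relations contained in classical consequence, and let the $\mathcal V_j$ be their classes of theories.

**Definition 3.3 (Models and Truth).** A model is a tuple $M=(W,N,(R_j)_{j\le k},(S_j)_{k<j\le m},f,V)$, where:

- $N\subseteq S_{k+1}\subseteq\dots\subseteq S_{m+1}:=W\neq\varnothing$;
- $R_1\subseteq\dots\subseteq R_k$ are equivalence relations on $N$;
- $f:N\times\mathscr L\to\mathcal P(W)$ and $V:\mathscr L\to\mathcal P(W)$.

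Worlds in $N$ are *normal*, and the others are *anti-logical*. For $w\in N$, put $S_j(w)=R_j(w)$ if $j\le k$, and $S_j(w)=S_j$ if $j>k$. Write $[\varphi]=\{u\in W\mid u\Vdash\varphi\}$ and $\mathrm{Th}(u)=\{\varphi\mid u\Vdash\varphi\}$.

At an anti-logical world, $u\Vdash\varphi$ iff $u\in V(\varphi)$. At a normal world, atoms are evaluated by $V$, Boolean connectives are classical, and

- $w\Vdash\Box_j\varphi$ iff $S_j(w)\subseteq[\varphi]$;
- $w\Vdash\Diamond_j\varphi$ iff $S_j(w)\cap[\varphi]\ne\varnothing$;
- $w\Vdash\varphi>\psi$ iff $f(w,\varphi)\subseteq[\psi]$.

**Definition 3.4 (Semantic Constraints).** A *0-model* satisfies the following for all $w\in N$ and all $\varphi$:

- (log) $\mathrm{Th}(u)\in\mathcal V_j$ whenever $u\in S_j$ and $k<j\le m+1$;
- (id) $f(w,\varphi)\subseteq[\varphi]$;
- (soc) if $w\Vdash\Diamond_j\varphi$ and $j\neq k$, then $f(w,\varphi)\subseteq S_j(w)$;
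- (sic) if $w\Vdash\Diamond_k\varphi$, then $f(w,\varphi)\subseteq N$.

A *1-model* also satisfies (rl) $R_k(w)=N$ and (ne) $f(w,\varphi)\ne\varnothing$. Satisfiability, validity and the consequence relation $\vDash_e$ refer to truth at normal worlds of $e$-models.

**Remark 3.5.** Normal worlds satisfy (log) automatically, since their theories are Boolean. For $\mathfrak S_0=(2,2,\mathcal P(\mathscr L))$, with $\Box_1=\Box_M$ and $\Box_2=\Box_L$, the 0-models and 1-models are exactly the **SCP** and **SCP1** models of [7].

### 3.2 Validities

The Boolean connectives need not express that a sequent holds throughout a non-classical stratum. The following formulas give sufficient conditions for this.

**Definition 3.6 (Guards).** For $j\le k$, the *$j$-guard* of $\Gamma\Rightarrow\Delta$ is $\Box_j(\bigwedge\Gamma\to\bigvee\Delta)$. For $k<j\le m+1$, a *$j$-guard* of $\Gamma\Rightarrow\Delta$ is any formula
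$$\bigwedge_{\gamma\in\Gamma'}\Box_j\gamma\wedge\bigwedge_{\delta\in\Delta'}\neg\Diamond_j\delta\qquad\text{such that}\qquad\Gamma\cup\Gamma'\rhd_j\Delta\cup\Delta'.$$
When $j=m+1$ we require $\Gamma'=\Delta'=\varnothing$. Empty conjunctions are $\top$, and empty disjunctions are $\bot$.

A *$j$-formula* is one whose main operator is a primitive $\Box_i$ or $\Diamond_i$ with $i\ge j$. A *$j$-literal* is a $j$-formula or the negation of one.

**Proposition 3.7.** *In every 0-model:*

1. *If $w\in N$ verifies a $j$-guard of a sequent, then $\mathrm{Th}(u)$ satisfies that sequent for all $u\in S_j(w)$.*
2. *Each $(k+1)$-literal has the same truth value at all normal worlds.*

*Proof.* For Item 1 with $j\le k$, the world $u$ is normal. With $j>k$, the set $\mathrm{Th}(u)$ belongs to $\mathcal V_j$, includes $\Gamma'$ and is disjoint from $\Delta'$. Item 2 holds because $S_j(w)$ does not depend on $w$ when $j>k$. ∎

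### 3.3 Axiomatic system

Write $\varphi\gg\Gamma$ for $\bigwedge_{\gamma\in\Gamma}(\varphi>\gamma)$. The system $\mathbf{SCP}_0(\mathfrak S)$ contains classical propositional logic with modus ponens, and the **S5** axioms with necessitation for each $\Box_j$, $j\le k$. It also has the following axioms.

- (INC) $\Box_{j+1}\varphi\to\Box_j\varphi$ and $\Diamond_j\varphi\to\Diamond_{j+1}\varphi$, for $j<m$.
- (GL) $\sigma\to\Box_k\sigma$ and $\sigma\wedge\Diamond_k\varphi\to(\varphi>\sigma)$, for each $(k+1)$-literal $\sigma$.
- (BOX) $\theta\to\Box_j\psi$, where $k<j\le m$ and $\theta$ is a $j$-guard of $\varnothing\Rightarrow\{\psi\}$.
- (DIA) $\theta\to\neg\Diamond_j\psi$, where $k<j\le m$ and $\theta$ is a $j$-guard of $\{\psi\}\Rightarrow\varnothing$.
- (ID) $\varphi>\varphi$.
- (SOC) $\theta\wedge\Diamond_j\varphi\wedge(\varphi\gg\Gamma)\to(\varphi>\psi)$, where $j\ne k$ and $\theta$ is a $j$-guard of $\Gamma\Rightarrow\{\psi\}$.

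It has one more rule, taken from [7].

- (SIC) From $\bigwedge\Gamma\to\psi$ infer $\Diamond_k\varphi\wedge(\varphi\gg\Gamma)\to(\varphi>\psi)$.

The system $\mathbf{SCP}_1(\mathfrak S)$ adds (SOC) for $j=k$, together with

- (NE) $\theta\wedge\Diamond_j\varphi\to\neg(\varphi\gg\Gamma)$, where $\theta$ is a $j$-guard of $\Gamma\Rightarrow\varnothing$.

In (SOC) and (NE), $j$ ranges up to $m+1$. We write $\Gamma\vdash_e\varphi$ if $\bigwedge\Gamma_0\to\varphi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$.

### 3.4 Soundness and completeness

Let $e\in\{0,1\}$.

**Theorem 3.8 (Soundness).** *If $\Gamma\vdash_e\varphi$, then $\Gamma\vDash_e\varphi$.*

*Proof.* The classical and **S5** principles, (INC) and (ID) are immediate. Proposition 3.7(2) and (sic) give (GL), and Proposition 3.7(1) gives (BOX) and (DIA). The rule (SIC) preserves validity by (sic).

Suppose $w\Vdash\theta\wedge\Diamond_j\varphi\wedge(\varphi\gg\Gamma)$, where $\theta$ is a $j$-guard of $\Gamma\Rightarrow\Delta$, and either $j\ne k$ or $e=1$. Then $f(w,\varphi)\subseteq S_j(w)$, so each selected world verifies a member of $\Delta$. For $\Delta=\{\psi\}$ this gives (SOC). For $\Delta=\varnothing$ it contradicts (ne), which gives (NE). ∎

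One finite construction will yield completeness, small models and the decision procedure. Fix a formula $\varphi_0$ of length $n$, and let $A$ be the set of antecedents of its conditional subformulas. Let $\Sigma$ be the closure under subformulas of
$$\{\varphi_0\}\cup\{\alpha>\alpha,\ \Diamond_1\alpha,\dots,\Diamond_m\alpha\mid\alpha\in A\}.$$
Then $|\Sigma|=O(mn)$, and every conditional in $\Sigma$ has its antecedent in $A$. For $s\subseteq\Sigma$, let $\hat s$ be the conjunction of the members of $s$ and the negations of the members of $\Sigma\setminus s$. Call $s$ *refutable* if $\vdash_e\neg\hat s$.

**Definition 3.9 (Types).** A *type* is a set $t\subseteq\Sigma$ such that:

- (T1) $t$ respects the classical truth tables on $\Sigma$;
- (T2) $\Box_j\chi\in t$ implies $\chi\in t$; and, for $k<j\le m$, $\Diamond_j\chi\in\Sigma\setminus t$ implies $\chi\notin t$;
- (T3) $(\alpha>\alpha)\in t$ for all $\alpha\in A$.

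A subset of $\Sigma$ that is not a type is refutable, by propositional logic, (INC), the T axiom for $\Box_1$, and (ID).

For $j\le k+1$, write $s\equiv_jt$ if $s$ and $t$ contain the same $j$-formulas. Let $\Lambda_j(t)$ consist of the $j$-formulas in $t$ and the negations of those in $\Sigma\setminus t$.

**Definition 3.10 (Candidates).** Let $X$ be a set of types and $t\in X$. For $j\le k$, put
$$Q_j(t)=\{s\in X\mid s\equiv_jt\}.$$
For $k<j\le m+1$, put
$$\Gamma'_j(t)=\{\chi\mid\Box_i\chi\in t,\ j\le i\le m\},\qquad\Delta'_j(t)=\{\chi\mid\Diamond_i\chi\in\Sigma\setminus t,\ j\le i\le m\},$$
$$Q_j(t)=\{u\cap\Sigma\mid u\in\mathcal V_j,\ \Gamma'_j(t)\subseteq u,\ \Delta'_j(t)\cap u=\varnothing\}.$$
Finally, let $P_j(t)=Q_j(t)$, with one exception: if $e=0$, then $P_k(t)=\{s\in X\mid s\equiv_{k+1}t\}$.

These sets form a chain:
$$t\in Q_1(t)\subseteq\dots\subseteq Q_k(t)\subseteq P_k(t)\subseteq Q_{k+1}(t)\subseteq\dots\subseteq Q_{m+1}(t).\tag{1}$$
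Only $P_k(t)\subseteq Q_{k+1}(t)$ needs an argument. By (T1), each $s\in P_k(t)$ equals $u\cap\Sigma$ for some Boolean set $u$, and $u\in\mathcal V_{k+1}$. Since $s\equiv_{k+1}t$, condition (T2) for $s$ gives the other two requirements on $u$.

**Lemma 3.11 (Guard Lemma).** *Suppose every subset of $\Sigma$ not in $X$ is refutable. Let $t\in X$ and $\Gamma,\Delta\subseteq\Sigma$.*

1. *If $j\le k+1$ and every $s\in X$ with $s\equiv_jt$ satisfies $\Gamma\Rightarrow\Delta$, then $\vdash_e\bigwedge\Lambda_j(t)\to(\bigwedge\Gamma\to\bigvee\Delta)$.*
2. *If $j\le m+1$ and every member of $Q_j(t)$ satisfies $\Gamma\Rightarrow\Delta$, then $\hat t$ provably implies a $j$-guard of $\Gamma\Rightarrow\Delta$.*

*Proof.* Item 1. Each $s\subseteq\Sigma$ is refutable, or differs from $t$ on a $j$-formula, or satisfies the sequent. In each case $\hat s$ provably implies the required formula. The disjunction of all the $\hat s$ is a tautology.

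Item 2. Let $j\le k$. For each $j$-literal $\sigma$ we have $\vdash_e\sigma\to\Box_j\sigma$. This follows from **S5** and (INC) if the index of $\sigma$ is at most $k$, and from (GL) and (INC) otherwise. So $\hat t$ implies $\Box_j\bigwedge\Lambda_j(t)$, and Item 1 with necessitation yields the guard.

Let $j>k$. The hypothesis says that $\Gamma\cup\Gamma'_j(t)\rhd_j\Delta\cup\Delta'_j(t)$. The corresponding guard follows from $\hat t$ by (INC). ∎

Relative to a type $t$, the *level* of $\alpha\in A$ is the least $j\le m$ with $\Diamond_j\alpha\in t$, or $m+1$ if there is none. Also relative to $t$, put
$$C_\alpha=\{\chi\mid(\alpha>\chi)\in t\},\qquad D_\alpha=\{\chi\mid(\alpha>\chi)\in\Sigma\setminus t\}.$$

**Definition 3.12 (Demands).** The demands on $t\in X$ are as follows.

- (D1) If $\Box_j\chi\in\Sigma\setminus t$, some member of $Q_j(t)$ omits $\chi$. If $\Diamond_j\chi\in t$ and $k<j\le m$, some member of $Q_j(t)$ contains $\chi$.
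- (D2) Let $\alpha\in A$ have level $j$. For each $\delta\in D_\alpha$, some member of $P_j(t)$ includes $C_\alpha$ and omits $\delta$. If $e=1$, then in addition some member of $P_j(t)$ includes $C_\alpha$.

Start with the set of all types. As long as some type fails a demand relative to the current set, delete it. Let $X^*$ be the final set.

**Lemma 3.13 (Elimination Lemma).** *Every subset of $\Sigma$ not in $X^*$ is refutable.*

*Proof.* We argue by induction on deletions, so Lemma 3.11 is available for the current set. Suppose $t$ is deleted.

*Failure of (D1).* If $\Box_j\chi\in\Sigma\setminus t$ has no witness, then $\hat t$ implies a $j$-guard of $\varnothing\Rightarrow\{\chi\}$. Hence it implies $\Box_j\chi$, by normality if $j\le k$ and by (BOX) otherwise. So $t$ is refutable. An unwitnessed diamond is treated in the same way using (DIA).

*Failure of (D2), with $j\ne k$ or $e=1$.* Here $P_j(t)=Q_j(t)$. Either $\hat t$ implies a $j$-guard of $C_\alpha\Rightarrow\{\delta\}$ for some $\delta\in D_\alpha$, or $e=1$ and it implies a $j$-guard of $C_\alpha\Rightarrow\varnothing$. It also implies $\Diamond_j\alpha$ and $\alpha\gg C_\alpha$. Thus (SOC) or (NE) refutes $t$.

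*Failure of (D2), with $j=k$ and $e=0$.* Let $\Gamma=\Lambda_{k+1}(t)\cup C_\alpha$. Lemma 3.11(1) gives $\vdash_e\bigwedge\Gamma\to\delta$ for some $\delta\in D_\alpha$. By (GL), $\hat t$ implies $\Diamond_k\alpha\wedge(\alpha\gg\Gamma)$. By (SIC) it implies $\alpha>\delta$, so $t$ is refutable. ∎

**Definition 3.14 (Finite Model).** Let $t_0\in X^*$, and compute candidates relative to $X^*$. With a new point $\infty$, put
$$N=P_k(t_0),\qquad S_j=Q_j(t_0)\quad(k<j\le m),\qquad W=Q_{m+1}(t_0)\cup\{\infty\}.$$
Let $R_j$ be the restriction of $\equiv_j$ to $N$. For $j>k$, the set $Q_j(t)$ depends only on the $(k+1)$-formulas in $t$. Together with (1), this gives, for all $t\in N$,
$$P_k(t)=N,\qquad Q_j(t)=S_j(t)\quad(j\le m),\qquad Q_{m+1}(t)=W\setminus\{\infty\}.\tag{2}$$

The valuation is chosen as follows.

- An atom is true at $t\in N$ iff it belongs to $t$.
- For $s\in Q_{m+1}(t_0)\setminus N$, take the least $j>k$ with $s\in Q_j(t_0)$. Let $\mathrm{Th}(s)$ be some $u\in\mathcal V_j$ with $u\cap\Sigma=s$.
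- $\mathrm{Th}(\infty)=\mathscr L$.

If $\alpha\in A$ has level $j$ relative to $t$, put
$$f(t,\alpha)=\{s\in P_j(t)\mid C_\alpha\subseteq s\}.$$
For $\alpha\notin A$, use the *default rule*: $f(t,\alpha)=[\alpha]\cap S_j(t)$ for the least $j\le m+1$ making this set non-empty. Such a $j$ exists because $\infty\in[\alpha]$. This defines $f$ and truth by simultaneous recursion on formulas.

**Lemma 3.15 (Truth Lemma).** *For $\chi\in\Sigma$ and $s\in W\setminus\{\infty\}$, we have $s\Vdash\chi$ iff $\chi\in s$.*

*Proof.* At anti-logical worlds this holds by definition. For $t\in N$ we use induction on $\chi$. Atoms are immediate, and (T1) covers the Boolean cases.

Case $\Box_j\psi$. If $\Box_j\psi\in t$, every member of $Q_j(t)$ contains $\psi$. For $j\le k$ this follows from $\equiv_j$ and (T2), and for $j>k$ from the definition of $Q_j(t)$. If $\Box_j\psi\notin t$, some member omits $\psi$, by (D1). Now apply (2) and the induction hypothesis.

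Case $\Diamond_j\psi$, $j>k$. If the formula is not in $t$, no member of $Q_j(t)$ contains $\psi$. If it is in $t$, (D1) supplies a member that does.

Case $\alpha>\psi$. If $\psi\in C_\alpha$, every member of $f(t,\alpha)$ contains $\psi$. If $\psi\in D_\alpha$, some member omits it, by (D2). ∎

**Lemma 3.16.** *The structure of Definition 3.14 is an $e$-model.*

*Proof.* The valuation was chosen to satisfy (log). The default rule satisfies (id), (soc), (sic) and (ne), because the strata are nested and $S_k(t)\subseteq N$.

Let $\alpha\in A$ have level $j$. Since $\alpha\in C_\alpha$, the Truth Lemma gives (id). If $t\Vdash\Diamond_i\alpha$, it also gives $j\le i$, so $f(t,\alpha)\subseteq P_i(t)$. By (2), this yields (soc) and (sic). If $e=1$, then (ne) follows from (D2), and (rl) from $N=Q_k(t_0)$. ∎

**Theorem 3.17 (Completeness).** *If $\Gamma\vDash_e\varphi$, then $\Gamma\vdash_e\varphi$.*

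*Proof.* If $\varphi_0$ belongs to no member of $X^*$, Lemma 3.13 gives $\vdash_e\neg\varphi_0$. If it belongs to a member, it is satisfiable by Lemmas 3.15 and 3.16. With soundness, we obtain
$$\varphi_0\text{ is consistent}\iff\varphi_0\in t_0\text{ for some }t_0\in X^*\iff\varphi_0\text{ is satisfiable}.\tag{3}$$

It remains to show that $\vDash_e$ is compact. Take a first-order language with predicates for $N$, the $R_j$ and the $S_j$. For each formula $\psi$, add a unary predicate for $[\psi]$ and a binary predicate for $u\in f(w,\psi)$. Each instance of a truth clause, or of a constraint other than (log), is a first-order sentence. Since $\mathcal V_j$ is finitary, (log) is expressed by one universal sentence for each sequent in $\rhd_j$. The models of this theory are precisely the $e$-models with their truth sets recorded. First-order compactness therefore applies. ∎

### 3.5 Decidability

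**Theorem 3.18.** *Fix $\mathfrak S$ and $e\in\{0,1\}$. Every satisfiable formula of length $n$ has an $e$-model with $2^{O(n)}$ worlds. Satisfiability is decidable in deterministic time $2^{O(n)}$ using queries of polynomial length to the $\rhd_j$. For **SCP** and **SCP1** no oracle is needed.*

*Proof.* The model above has at most $2^{|\Sigma|}+1$ worlds.

A set $s\subseteq\Sigma$ equals $u\cap\Sigma$ for some $u\in\mathcal V_j$ iff $s\rhd_j\Sigma\setminus s$ fails. Ask this query for every $s$ and $j$. Each candidate set can then be computed, and each demand checked, in time $2^{O(|\Sigma|)}$. There are at most $2^{|\Sigma|}$ deletions, and (3) gives the answer.

For $\mathfrak S_0$, the relation $\Gamma\rhd_3\Delta$ simply says that $\Gamma\cap\Delta\ne\varnothing$. ∎

## 4 Similarity Semantics ($\mathbf{SCP}_2$ and $\mathbf{SCP}_3$)

So far the selections for different antecedents are independent, even for $p$ and $\neg\neg p$. We now require all selections at a world to come from one similarity ordering, which runs through the anti-logical worlds as well.

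### 4.1 Semantics

**Definition 4.1 (Ordering Constraints).** A total preorder $\preceq_w$ on $W$ is *admissible* for $w\in N$ if $w$ is its unique least element and, for every $j$, all members of $S_j(w)$ strictly precede all non-members.

A *2-model* is a 1-model in which each $w\in N$ has an admissible preorder such that, for all $\varphi$, $f(w,\varphi)$ is the set of $\preceq_w$-least members of $[\varphi]$. It is a *3-model* if these preorders can be taken to be linear orders.

**Lemma 4.2.** *Suppose all components of a finite model except $f$ are given. Suppose (rl) holds, the anti-logical worlds satisfy (log), and one of them verifies every formula. Then any choice of admissible preorders determines a 2-model, which is a 3-model if they are linear.*

*Proof.* Define $f(w,\varphi)$ recursively as the set of least members of $[\varphi]$. Each $[\varphi]$ is finite and non-empty, so (id) and (ne) hold. If $S_j(w)$ meets $[\varphi]$, it contains all least members of $[\varphi]$. This gives (soc) and (sic). ∎

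### 4.2 Soundness and completeness

The usual axioms for similarity compare antecedents by means of disjunction and negation. These connectives need not behave classically at our worlds, so we use guards instead.

Take $j\le m+1$, formulas $\varphi_1,\dots,\varphi_r$ with $r\ge1$, and finite sets $\Gamma_l,\Delta_l$ for $l\le r$. For each non-empty $J\subseteq\{1,\dots,r\}$, let $\theta_J$ be a $j$-guard of
$$\bigcup_{l\in J}(\{\varphi_l\}\cup\Gamma_l)\ \Rightarrow\ \Delta_J\cup\{\varphi_l\mid l\notin J\},\tag{4}$$
where $\Delta_J$ is specified below. Consider the formula
$$\bigwedge_J\theta_J\wedge\Diamond_j\varphi_1\wedge\bigwedge_{l\le r}(\varphi_l\gg\Gamma_l)\ \to\ \bigvee_{l\le r}\bigvee_{\delta\in\Delta_l}(\varphi_l>\delta).\tag{5}$$
The system $\mathbf{SCP}_2(\mathfrak S)$ extends $\mathbf{SCP}_1(\mathfrak S)$ by

- (CEN) $\varphi\to((\varphi>\psi)\leftrightarrow\psi)$;
- (ORD) all formulas (5) in which $|\Delta_l|\le1$ for all $l$, and $\Delta_J=\Delta_{\min J}$.

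The system $\mathbf{SCP}_3(\mathfrak S)$ further adds

- (LIN) all formulas (5) in which $\Delta_J=\bigcup_{l\in J}\Delta_l$.

For the rest of this section, $e\in\{2,3\}$.

**Theorem 4.3 (Soundness).** *If $\Gamma\vdash_e\varphi$, then $\Gamma\vDash_e\varphi$.*

*Proof.* The argument for Theorem 3.8 covers the earlier axioms and rules. If $w\Vdash\varphi$, then $f(w,\varphi)=\{w\}$, which gives (CEN).

Suppose $w$ verifies the antecedent of (5). Each $f(w,\varphi_l)$ is a non-empty set of equally ranked worlds. Let $i$ be the least index for which this rank is lowest, and take any $u\in f(w,\varphi_i)$. Since $f(w,\varphi_1)\subseteq S_j(w)$, admissibility gives $u\in S_j(w)$.

Put $J=\{l\mid u\Vdash\varphi_l\}$. By the choice of $i$, we have $u\in f(w,\varphi_l)$ for every $l\in J$, and $\min J=i$. So $u$ verifies the left side of (4). By Proposition 3.7 it verifies a member of $\Delta_J$.

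For (ORD), this shows that every member of the non-empty set $f(w,\varphi_i)$ verifies a member of $\Delta_i$. Hence $\Delta_i=\{\delta\}$ for some $\delta$, and $w\Vdash\varphi_i>\delta$.

For (LIN), $u$ verifies some $\delta\in\Delta_l$ with $l\in J$. Linearity gives $f(w,\varphi_l)=\{u\}$, so $w\Vdash\varphi_l>\delta$. ∎

We repeat the construction of Section 3.4, with $P_k(t)=Q_k(t)$ and two changes. First, types must also satisfy

- (T4) if $(\alpha>\chi)\in\Sigma$ and $\alpha\in t$, then $(\alpha>\chi)\in t$ iff $\chi\in t$.

Sets violating (T4) are refutable by (CEN). Second, we replace (D2). Let $A_j(t)$ be the set of antecedents of level $j$ that do not belong to $t$.

**Definition 4.4 (Blocks).** Let $\varnothing\ne Y\subseteq A_j(t)$. A *block* for $Y$ is a pair $(B,E)$, with $\varnothing\neq B\subseteq Y$ and $E\subseteq Q_j(t)$, such that:

- (B1) each $s\in E$ satisfies $\varnothing\ne s\cap Y\subseteq B$, and includes $C_\beta$ for all $\beta\in s\cap Y$;
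- (B2) for each $\alpha\in B$ and each $\Delta\subseteq D_\alpha$ with $|\Delta|\le1$, some $s\in E$ contains $\alpha$ and is disjoint from $\Delta$.

The demand replacing (D2) is

- (D3) for every $j\le m+1$, every non-empty $Y\subseteq A_j(t)$ has a block, with $|E|=1$ if $e=3$.

Informally, $Y$ lists the antecedents whose closest worlds have not yet been placed. The set $E$ can serve as the next rank, and it supplies the closest worlds for the antecedents in $B$.

**Lemma 4.5 (Elimination Lemma).** *With the demands (D1) and (D3), every subset of $\Sigma$ not in $X^*$ is refutable.*

*Proof.* Lemma 3.11 and the treatment of (D1) are unchanged. Suppose (D3) fails for $t$ and $Y\subseteq A_j(t)$. We shall enumerate $Y$ as $\varphi_1,\dots,\varphi_r$ and choose $\Delta_l\subseteq D_{\varphi_l}$ so that, with $\Gamma_l=C_{\varphi_l}$, every member of $Q_j(t)$ satisfies every sequent (4). Then $\hat t$ implies the antecedent of an instance of (5), by Lemma 3.11. It also implies the negation of the consequent, so $t$ is refutable.

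Case $e=2$. For non-empty $B\subseteq Y$, let $E(B)$ be the largest subset of $Q_j(t)$ satisfying (B1). The pair $(B,E(B))$ must violate (B2). Start with $B_1=Y$. Given $B_i\ne\varnothing$, choose $\varphi_i\in B_i$ and $\Delta_i\subseteq D_{\varphi_i}$, with $|\Delta_i|\le1$, such that every member of $E(B_i)$ containing $\varphi_i$ meets $\Delta_i$. Put $B_{i+1}=B_i\setminus\{\varphi_i\}$. This enumerates $Y$, with $B_i=\{\varphi_i,\dots,\varphi_r\}$.

Let $J$ be non-empty and $i=\min J$. Suppose $s\in Q_j(t)$ includes the left side of (4) and contains no $\varphi_l$ with $l\notin J$. Then $s\cap Y=\{\varphi_l\mid l\in J\}\subseteq B_i$, so $s\in E(B_i)$. Since $\varphi_i\in s$, the set $s$ meets $\Delta_i$. Thus $s$ satisfies (4), and (ORD) applies.

Case $e=3$. Enumerate $Y$ arbitrarily and put $\Delta_l=D_{\varphi_l}$. If some $s\in Q_j(t)$ violated (4) in its (LIN) form, then $(s\cap Y,\{s\})$ would be a block. So (LIN) applies. ∎

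**Lemma 4.6 (Truth Lemma).** *For $t_0\in X^*$, the worlds, strata and valuation of Definition 3.14 carry an $e$-model in which $s\Vdash\chi$ iff $\chi\in s$, for all $\chi\in\Sigma$ and $s\ne\infty$.*

*Proof.* Fix $t\in N$ and $j\le m+1$, and put $Q_0(t)=\varnothing$. Let $Y_1=A_j(t)$. While $Y_i\neq\varnothing$, choose a block $(B_i,E_i)$ for $Y_i$ as in (D3), and put $Y_{i+1}=Y_i\setminus B_i$. The sets $B_i$ partition $A_j(t)$. We claim:
$$\text{if }\alpha\in B_i,\text{ no member of }\{t\}\cup Q_{j-1}(t)\cup E_1\cup\dots\cup E_{i-1}\text{ contains }\alpha.\tag{6}$$

First, $\alpha\notin t$ by the definition of $A_j(t)$. Next, if $j>1$, then $\Diamond_{j-1}\alpha\notin t$. When $j-1>k$, this excludes $\alpha$ from all members of $Q_{j-1}(t)$ by definition. When $j-1\le k$, all those members contain $\Box_{j-1}\neg\alpha$, and so omit $\alpha$. Finally, for $h<i$ we have $\alpha\in Y_h\setminus B_h$, so (B1) excludes $\alpha$ from the members of $E_h$. This proves (6).

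Every member of $E_i$ contains some $\alpha\in B_i$. By (6), the $E_i$ are therefore pairwise disjoint subsets of the *$j$-th layer* $Q_j(t)\setminus(Q_{j-1}(t)\cup\{t\})$.

Define $\preceq_t$ by placing $t$ first, then the layers in increasing order, and $\infty$ last. Within a layer, place $E_1,E_2,\dots$ as successive ranks, followed by the remaining worlds in any strict order. This preorder is admissible by (2), and it is linear if $e=3$. Lemma 4.2 gives an $e$-model.

In the induction of Lemma 3.15, only the case $\alpha>\psi$ changes. If $\alpha\in t$, then $f(t,\alpha)=\{t\}$, and (T4) applies. Otherwise $\alpha$ belongs to some $B_i$ at its level. By the induction hypothesis, (6), and (B2) with $\Delta=\varnothing$,
$$f(t,\alpha)=\{s\in E_i\mid\alpha\in s\}.$$
If $\psi\in C_\alpha$, all these worlds contain $\psi$, by (B1). If $\psi\in D_\alpha$, one of them omits $\psi$, by (B2). ∎

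**Theorem 4.7 (Completeness).** *If $\Gamma\vDash_e\varphi$, then $\Gamma\vdash_e\varphi$.*

*Proof.* Theorem 4.3 and Lemmas 4.5 and 4.6 give (3). The compactness argument of Theorem 3.17 applies after adding a ternary predicate for the orderings. ∎

### 4.3 Decidability

**Theorem 4.8.** *The bounds on model size and running time in Theorem 3.18 also hold for $e\in\{2,3\}$.*

*Proof.* The model again has at most $2^{|\Sigma|}+1$ worlds. To test (D3), run through all $j$, $Y$ and $B\subseteq Y$. For $e=2$ it suffices to test $E=E(B)$. For $e=3$, test all singletons $E$. This takes time $2^{O(|\Sigma|)}$. ∎

## 5 Lower Bounds

### 5.1 Time and model size

Let $G(\bar x,\bar y,\bar z)$ be a propositional formula in three disjoint $d$-tuples of atoms, and let $a_0\in\{0,1\}^d$. Call $Z\subseteq\{0,1\}^d$ *closed* if $a_0\in Z$ and each $a\in Z$ has $b_a,c_a\in Z$ with $G(a,b_a,c_a)$ true.

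**Lemma 5.1.** *Deciding whether a closed set exists is EXPTIME-hard.*

*Proof.* Every EXPTIME language is accepted by an alternating Turing machine in polynomial space [3]. We may assume that all branches halt and that each non-halting configuration has two successors. Encode configurations by bit strings, with $a_0$ the initial one. A formula $G(a,b,c)$ computable in polynomial time says that one of the following holds:

- $a$ is accepting, and $b=c=a$;
- $a$ is existential, and $b=c$ is a successor of $a$;
- $a$ is universal, and $b,c$ are its two successors.

If the machine accepts, the reachable configurations leading to acceptance form a closed set. Conversely, every reachable configuration in a closed set leads to acceptance, by induction on the remaining running time. ∎

**Theorem 5.2.** *For every $\mathfrak S$ and $e\in\{0,1,2,3\}$, validity in $e$-models is EXPTIME-hard. There are satisfiable formulas of length $O(d)$ all of whose $e$-models have at least $2^d$ normal worlds.*

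*Proof.* Take new atoms $q_i$ for $i\in\mathbb Z_3$, and let $\iota$ say that $\bar x=a_0$. Define
$$\mathrm{Next}(\gamma,\bar y)=\neg(\gamma>\bot)\wedge\bigwedge_{h\le d}\big((y_h\to(\gamma>x_h))\wedge(\neg y_h\to(\gamma>\neg x_h))\big),$$
$$H=G\wedge\bigwedge_{i\in\mathbb Z_3}\Diamond_1q_i\wedge\bigvee_{i\in\mathbb Z_3}\big(\mathrm{Next}(q_{i+1},\bar y)\wedge\mathrm{Next}(q_{i+2},\bar z)\big),\qquad\Phi=\iota\wedge\Box_1H.$$

Suppose $\Phi$ holds at $w$ in a 0-model. Let $Z$ be the set of values of $\bar x$ on $R_1(w)$. If $v\in R_1(w)$ verifies $\Diamond_1\gamma\wedge\mathrm{Next}(\gamma,\bar y)$, then $f(v,\gamma)$ is a non-empty subset of $R_1(w)$. This uses (soc), which applies because $k\ge2$. At each member of $f(v,\gamma)$, the value of $\bar x$ is the value of $\bar y$ at $v$. The same holds for $\bar z$. Hence $Z$ is closed, and $|N|\ge|Z|$.

Conversely, let $Z$ be closed. Put $N=Z\times\mathbb Z_3$ and $W=N\cup\{\infty\}$, with $\mathrm{Th}(\infty)=\mathscr L$. Let all $R_j$ be universal on $N$, and let $S_j=N$ for $k<j\le m$. At $(a,i)$, give $\bar x,\bar y,\bar z$ the values $a,b_a,c_a$, and make $q_i$ the only true new atom. Give $(a,i)$ a linear order that begins
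$$(a,i),\quad(b_a,i+1),\quad(c_a,i+2)$$
and ends with $\infty$. By Lemma 4.2 this is a 3-model, and $\Phi$ holds at $(a_0,0)$.

The four model classes are nested. So, for each $e$, $\Phi$ is satisfiable in an $e$-model iff a closed set exists. Hardness follows because EXPTIME is closed under complement.

For the size bound, take $G$ to be
$$(y_1\leftrightarrow\neg x_1)\wedge\bigwedge_{h<d}\big((y_{h+1}\leftrightarrow\neg x_{h+1})\leftrightarrow(x_h\wedge\neg y_h)\big)\wedge\bigwedge_{h\le d}(z_h\leftrightarrow y_h).$$
This says that $\bar y=\bar z=\bar x+1$ modulo $2^d$. The only closed set is $\{0,1\}^d$, and $\Phi$ has length $O(d)$. ∎

### 5.2 Recovering the logics of the strata

**Definition 5.3 (Standard Classes).** A class $\mathcal V$ is *standard* if $\tau^{-1}(u)\in\mathcal V$ for every $u\in\mathcal V$ and every substitution $\tau$, and at least one of the following holds:

- $\mathcal V$ is closed under binary intersections;
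- every $u\in\mathcal V$ is *prime*: $\varphi\vee\psi\in u$ iff $\varphi\in u$ or $\psi\in u$.

**Theorem 5.4.** *If $\mathcal V_j$ is standard, then for each $e$ the relation $\rhd_j$ is decidable in polynomial time with an oracle for validity in $e$-models.*

*Proof.* First consider a sequent $\Gamma\Rightarrow\{\psi\}$. If $\Gamma=\varnothing$ and $\varnothing\in\mathcal V_j$, it fails. In all other cases we claim that, for a new atom $q$,
$$\Gamma\rhd_j\{\psi\}\iff{}\vDash_e\Diamond_jq\wedge(q\gg\Gamma)\to(q>\psi).\tag{7}$$
The forward direction follows from (soc) and (log).

For the converse, take $u\in\mathcal V_j$ including $\Gamma$ and omitting $\psi$. By the case assumption, $u\ne\varnothing$. Let $\tau$ send $q$ to a member of $u$ and fix all other atoms. Then $u'=\tau^{-1}(u)$ belongs to $\mathcal V_j$, includes $\Gamma\cup\{q\}$, and omits $\psi$.

Take three worlds ordered $w\prec v\prec\infty$. Let $N=\{w\}$, with $q$ false at $w$, and let $\mathrm{Th}(v)=u'$ and $\mathrm{Th}(\infty)=\mathscr L$. Put $S_i=\{w\}$ for $k<i<j$, and $S_i=\{w,v\}$ for $j\le i\le m$. By Lemma 4.2 this is a 3-model. Since $f(w,q)=\{v\}$, the formula in (7) fails at $w$.

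Next let $\Delta$ be any non-empty finite set. If $\mathcal V_j$ is closed under intersections, then $\Gamma\rhd_j\Delta$ iff $\Gamma\rhd_j\{\delta\}$ for some $\delta\in\Delta$. If its members are prime, then $\Gamma\rhd_j\Delta$ iff $\Gamma\rhd_j\{\bigvee\Delta\}$.

Finally let $\Delta=\varnothing$. If $\mathscr L\in\mathcal V_j$, the sequent fails. Otherwise $\Gamma\rhd_j\varnothing$ iff $\Gamma\rhd_j\{q\}$ for a new atom $q$. Indeed, given $u\in\mathcal V_j$ including $\Gamma$, substitute a non-member of $u$ for $q$ and take the inverse image.

Whether $\varnothing$ and $\mathscr L$ belong to $\mathcal V_j$ are two fixed facts, which can be built into the algorithm. ∎

This completes the Main Theorem. Item 1 consists of Theorems 3.8, 3.17, 4.3 and 4.7. Items 2 and 3 follow from Theorems 3.18, 4.8 and 5.2. Item 4 follows from Item 3 and Theorem 5.4.

### 5.3 Formulas without modal operators

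With unconstrained anti-logical worlds, the four systems separate once boxes and diamonds are removed.

**Theorem 5.5.** *For formulas without boxes or diamonds, validity is EXPTIME-complete in **SCP** and **SCP1**. It is coNP-complete in $\mathbf{SCP}_2(\mathfrak S_0)$ and $\mathbf{SCP}_3(\mathfrak S_0)$.*

*Proof.* For the first claim only hardness is needed. Put
$$H'=G\wedge\mathrm{Next}(\top,\bar y)\wedge\mathrm{Next}(\neg\neg\top,\bar z),\qquad\Phi'=\iota\wedge\neg(\neg H'>\top).$$
If $\Phi'$ holds at $w$ in a 0-model, then $f(w,\neg H')\not\subseteq N$. By (sic), $H'$ holds throughout $R_2(w)$, and hence throughout $R_1(w)$. Since $\Diamond_1\top$ and $\Diamond_1\neg\neg\top$ are valid, we obtain a closed set as in Theorem 5.2.

Conversely, let $Z$ be closed. Take $N=Z$ with universal relations, and give $\bar x,\bar y,\bar z$ the values $a,b_a,c_a$ at $a$. Add $\infty$ and an anti-logical world $v$ with $\mathrm{Th}(v)=\{\neg H'\}$. Put $f(a,\top)=\{b_a\}$ and $f(a,\neg\neg\top)=\{c_a\}$, and use the default rule elsewhere. This is a 1-model in which $H'$ holds on $N$. So $v\in f(a_0,\neg H')$, and $\Phi'$ holds at $a_0$.

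For the second claim, hardness is inherited from propositional logic. Suppose $\varphi$ holds at $w$ in an $e$-model, where $e\ge2$. Keep $w$ and one member of $f(w,\alpha)$ for each antecedent $\alpha$ in $\varphi$. For each subformula $\alpha>\psi$ false at $w$, also keep a member of $f(w,\alpha)$ that does not verify $\psi$.

Make $w$ the only normal world. Let each other retained world verify exactly the subformulas of $\varphi$ that it verified before. Restrict $\preceq_w$ and add $\infty$ last. By Lemma 4.2 this is an $e$-model. By induction, the subformulas of $\varphi$ keep their values at $w$, since the new least $\alpha$-worlds are the retained members of the old $f(w,\alpha)$. The structure has a description of polynomial size, and $\varphi$ can be evaluated in it in polynomial time. So satisfiability is in NP. ∎

## 6 Application

Let $\mathcal V_{\mathrm{LP}}$ and $\mathcal V_{\mathrm{FDE}}$ consist of the sets of formulas designated by LP and FDE valuations [15]. Here modal and conditional formulas are treated as atoms, and $\to$ is material implication. Both classes are standard. Since their truth tables are finite, they are finitary and their sequents are decidable in exponential time. Thus
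$$\mathfrak S_1=(2,4,\mathcal V_{\mathrm{LP}},\mathcal V_{\mathrm{FDE}},\mathcal P(\mathscr L))$$
is a stratification, and its four systems are strongly complete and EXPTIME-complete. Let $\lambda=p\wedge\neg p$ formalize the antecedent of the opening examples, and let $r$ say that snow is black.

**Case 1: Contradictions possible in the LP stratum.** By (SOC), both $\Diamond_3\lambda\to(\lambda>p)$ and $\Diamond_3\lambda\to(\lambda>(r\vee\neg r))$ are valid. But $\Diamond_3\lambda\to(\lambda>r)$ is invalid even in 3-models. To see this, use the three-world model of Theorem 5.4 with $j=3$, letting $v$ make $p$ both true and false, and $r$ only false. So the logic separates sentence 1 from sentence 2.

**Case 2: Contradictions possible only in the FDE stratum.** The formula $\Diamond_4\lambda\to(\lambda>p)$ is still valid. However, $\Diamond_4\lambda\to(\lambda>(r\vee\neg r))$ fails in the same three-world model with $j=4$, when $r$ is neither true nor false at $v$. Moving outward loses excluded middle and keeps conjunction elimination.

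**Case 3: Intuitionistic and relevant worlds.** Take $\wedge,\vee$ as primitives, and consider $(2,2,\mathcal V)$, which has just the modal operators of [7]. If $\mathcal V$ is the class of intuitionistic theories, all four systems are EXPTIME-complete, since intuitionistic propositional logic is in PSPACE [18].

Now let $\mathcal V$ consist of the sets that contain the theorems of the relevant logic **R** and are closed under modus ponens and adjunction. Theoremhood in **R** is undecidable [19], so all four systems are undecidable by Theorem 5.4. Yet they have recursively enumerable axioms and models of exponential size. There is no conflict here: an anti-logical world in a finite model still assigns values to infinitely many formulas, and one cannot decide whether a finite assignment extends to such a world.

## 7 Conclusion

The systems **SCP** and **SCP1** are EXPTIME-complete. Completeness and the exponential bound on model size survive the addition of further classical strata, of the non-classical strata allowed by Definition 3.2, and of Lewis or Stalnaker orderings. EXPTIME-completeness also survives when the logics of the strata are in EXPTIME. For standard classes, that condition is necessary as well as sufficient.

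Our strata form a chain, and each class $\mathcal V_j$ contains all Boolean sets. The second assumption excludes contraclassical logics, and also specifically modal laws at anti-logical worlds. Removing either assumption is left for future work.
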